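# Stable Coexistence Under Efficient Learning Starts at Five Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When user groups grow according to the accuracy they receive, retraining an oracle classifier drives out all groups but one. We ask whether the same holds for learners that are statistically optimal but see only a finite sample. The answer depends on the number of groups. Under standard regularity conditions, a learner with asymptotically minimax excess error cannot make two, three, or four groups coexist stably. Doing so requires exceeding the minimax error by more than 57%, 21%, and 4.8%, respectively. From five groups on, the cost can vanish: in a Gaussian classification task, one minimax learner sustains a stable community on every set of at least five groups. Both results follow from a threshold in normal mean estimation: a minimax estimator can have negative degrees of freedom if and only if the dimension is at least four.

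## 1 Introduction

A classifier trained for accuracy favors the groups that dominate its data. If well-served groups grow, retraining reinforces this advantage. Saig and Rosenfeld [1] model this loop as an *evolutionary prediction game* and prove a competitive exclusion principle: under an oracle classifier, every stable population consists of a single group. They also show that imperfect algorithms, such as hinge-loss minimization and 1-NN, can sustain stable coexistence.

This leaves open how imperfect a learner must be. One might expect exclusion to follow from optimality of any kind, so that diversity always costs accuracy. We test this in a setting close to the oracle. The learner may know the fixed group distributions and has unlimited computation, but it must infer the current group proportions from $n$ examples. We call it *efficient* if its excess error attains the local asymptotic minimax bound, including the leading constant.

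**Contributions.** We determine how far competitive exclusion extends to such learners. For up to four groups it holds for all of them. For five or more it fails. More generally, we identify a constant $\Lambda_{m-1}$ as the exact price of a stable community of $m$ groups. No regular instance admits such a community below this multiple of the minimax error, and symmetric instances with observable groups admit one at every larger multiple. The price exceeds one precisely for $m=2,3,4$.

### 1.1 Related Work

**Retraining and retention.** The closest work is [1]. Its finite-data Hard-SVM example has beneficial but unstable coexistence. Its stabilization rule trains at the reflected state $2p^*-p$, which requires the exact state $p$ and incurs non-vanishing excess error away from $p^*$. Our construction adapts this reflection idea to samples. Hashimoto et al. [2] prove instability of balanced states under risk minimization. Dean et al. [3] prove segmentation results for several learners and leave finite samples to future work.

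**Shrinkage.** The usual estimator of a normal mean can be improved from dimension three [4, 5]. In dimensions five and above we use standard minimax estimators of the Baranchik and Bock type [6, 7], analyzed by Stein's identity [8]. Degrees of freedom are meant in the covariance sense [9]. Our Gaussian lower bound uses a change of measure, in the spirit of the constrained risk inequality of Brown and Low [10]. Bickel [11] and Maruyama and Takemura [12] study other constraints that conflict with minimaxity. To our knowledge, the threshold at dimension four and its connection to coexistence are new.

**Tools.** We use Le Cam's method of limit experiments [13] and the stability criterion of Taylor and Jonker [14]. Volume arguments for replicator dynamics appear in [15, 16].

## 2 Setting

There are $K$ groups with fixed distributions $D_1,\dots,D_K$ over labeled examples. A population state is a point $p$ of the simplex $\Delta$. For $S\subseteq[K]$, let $\Delta_S^\circ$ be the set of states with support exactly $S$, let $\Delta_S$ be its closure, and let $T_S$ be its tangent space.

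For a classifier $h\in\mathcal H$, let $a(h)\in[0,1]^K$ list its group accuracies. Let $\mathcal V$ be the closure of the set of these vectors. The oracle accuracy is $f(p)=\max_{a\in\mathcal V}p\cdot a$.

**Learners.** A training example from group $k$ has law $P_k$, which is $D_k$ with or without the index $k$ appended. An instance is *revealing* if the $P_k$ are mutually singular, so that each training example identifies its group.

A learner maps $n$ independent examples from $P_p=\sum_kp_kP_k$ to a classifier $\hat h\in\mathcal H$. It may be randomized and may depend on the instance, but it is not given $p$. Its prediction game, as defined in [1], and its excess error are

$$F^n(p)=\mathbb E_p[a(\hat h)],\qquad \varepsilon_n(p)=f(p)-p\cdot F^n(p).$$

Note that $F^n$ is a polynomial in $p$.

**Dynamics and outcomes.** The replicator dynamics are $\dot p=\Sigma_pF^n(p)$, where $\Sigma_p=\operatorname{diag}(p)-pp^\top$. Group $k$ *survives* if $p_k(t)\not\to0$. A state is a *Nash equilibrium* if every group in its support has maximal fitness. A state $p^*$ is an *evolutionarily stable state* (ESS) if

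$$(p-p^*)\cdot F^n(p)<0\quad\text{for all }p\ne p^*\text{ near }p^*.$$

An ESS is a Nash equilibrium and is asymptotically stable under the replicator dynamics [16].

**Definition 1 (Regular instance).** An instance is *regular* if:

- **(R1)** At every $p$ an oracle classifier $h_p$ exists, and $F(p):=a(h_p)$ is the only maximizer of $p\cdot a$ over $\mathcal V$.
- **(R2)** The $P_k$ are linearly independent. On each $\Delta_S^\circ$ with $|S|\ge2$, the function $f$ is $C^2$ with positive definite Hessian on $T_S$.
- **(R3)** At every Nash equilibrium of the oracle game $F$, absent groups have strictly lower fitness than present ones.

**Efficiency.** Fix $p\in\Delta_S^\circ$ with $d=|S|-1\ge1$. The score in direction $v\in T_S$ is the bounded function $\psi_v=d(\sum_kv_kP_k)/dP_p$. Choose a $K\times d$ matrix $L_p$, continuous in $p$ and with range $T_S$, such that $\mathbb E_p[\psi_{L_px}^2]=|x|^2$ for all $x\in\mathbb R^d$. The curvature of the task in these coordinates is

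$$Q_p=L_p^\top\,\nabla^2f(p)\,L_p.$$

Its eigenvalues do not depend on the choice of $L_p$. In a revealing instance, $\mathbb E_p[\psi_v^2]=\sum_{k\in S}v_k^2/p_k$, and hence $L_pL_p^\top=\Sigma_p$.

**Definition 2 (Efficient learner).** A learner is *$\lambda$-efficient* if $\sup_p\varepsilon_n(p)\to0$ and, whenever $p_n\to p$ within some $\Delta_S^\circ$ with $|S|\geq 2$,

$$\limsup_{n\to\infty}n\,\varepsilon_n(p_n)\le\lambda\cdot\tfrac12\operatorname{tr}Q_p.$$

It is *efficient* if this holds with $\lambda=1$.

This is the local asymptotic minimax benchmark. No learner achieves $\lambda<1$ (Appendix A.3). In a revealing instance, deploying the oracle for the empirical group proportions achieves $\lambda=1$ (Appendix A.5).

## 3 Negative Degrees of Freedom

At a stable coexistence state, a group that grows slightly must lose fitness relative to the others. The learner must therefore respond, on average, in the direction opposite to its data. We first price this behavior in a Gaussian model.

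Let $X\sim N(\theta,I_d)$. For an estimator $\delta$ of $\theta$, write

$$R(\theta,\delta)=\mathbb E_\theta|\delta(X)-\theta|^2,\qquad \operatorname{df}(\delta)=\mathbb E_0[X\cdot\delta(X)].$$

The minimax risk is $d$. The degrees of freedom $\operatorname{df}(\delta)$ equal the divergence of $\theta\mapsto\mathbb E_\theta\delta(X)$ at the origin.

**Definition 3 (Price of reversal).**

$$\Lambda_d=\inf\Big\{\tfrac1d\sup_\theta R(\theta,\delta)\;:\;\operatorname{df}(\delta)\le0\Big\}.$$

**Theorem 1.** *For every $d$ we have $1\le\Lambda_d\le1+\pi/2$. Moreover:*

1. ***Low dimensions:*** *$\Lambda_1>1.57$, $\Lambda_2>1.21$, and $\Lambda_3>1.048$.*
2. ***High dimensions:*** *For every $d\ge4$, some minimax estimator has $\operatorname{df}(\delta)<0$. In particular, $\Lambda_d=1$.*

**Proof sketch.** For $d\geq3$, the James–Stein rule $(1-c/|x|^2)x$ has $d-c$ degrees of freedom and is minimax for $0\le c\le2(d-2)$. This settles $d\ge5$. For $d=4$ the two constraints meet exactly. Smoothing the singularity at the origin then saves more risk than it costs in degrees of freedom, because $\int|x|^{-4}dx$ diverges there. For $d\le3$, we average over a Gaussian prior and show that every estimator with $\operatorname{df}\le0$ is too far from the posterior mean. The proof is in Appendix A.2.

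## 4 Competitive Exclusion Under Efficient Learners

Given $\lambda$, call a community size $m\ge2$ *forbidden* if $\lambda<\Lambda_{m-1}$. For $1\le\lambda\le1.048$, the forbidden sizes are exactly $2$, $3$, and $4$.

**Theorem 2.** *Fix a regular instance and a $\lambda$-efficient learner. For all sufficiently large $n$:*

1. ***Stability:*** *No ESS of $F^n$ has a support of forbidden size.*
2. ***Survival:*** *If the instance is revealing, then for Lebesgue-almost every initial state, the number of surviving groups is not forbidden.*

*In particular, in a revealing instance with $K\le4$ and $\lambda\le1.048$, almost every replicator trajectory converges to a single group.*

**Proof sketch.** Near any mixed state, the learner has a subsequential limit that is an estimator in the Gaussian model. The trace of the game's Jacobian converges to a positive multiple of that estimator's degrees of freedom. For forbidden sizes this trace must be positive, which rules out an ESS.

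In revealing instances, the same trace is the divergence of the replicator flow in logarithmic coordinates. Positive divergence expands volume exponentially, while bounded speed permits only polynomial growth. The proof is in Appendices A.3 and A.4.

**Interpretation.** The game $F^n$ need not have a potential, and its Jacobian need not converge to that of the oracle game. The convexity argument of [1] therefore does not carry over. Statistical optimality replaces it for small communities. The second claim also excludes attracting cycles or chaotic motion among two to four surviving groups.

## 5 Coexistence Without Loss of Efficiency

### 5.1 Stabilization by Shrinkage

**Theorem 3.** *Fix a regular revealing instance and $\lambda\ge1$. Call a Nash equilibrium $p^*$ of the oracle game, with support size $m\ge2$, eligible if one of the following holds:*

1. ***Five or more groups:*** *$Q_{p^*}$ is a multiple of the identity and $m\ge5$.*
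2. ***High effective dimension:*** *$\operatorname{tr}Q_{p^*}>6\|Q_{p^*}\|$, where $\|\cdot\|$ is the operator norm.*
3. ***Above the price:*** *$Q_{p^*}$ is a multiple of the identity and $\lambda>\Lambda_{m-1}$.*

*There is a single $\lambda$-efficient learner such that, for all large $n$ and every eligible $p^*$, the game $F^n$ has an ESS with the same support as $p^*$, at distance $O(n^{-1/2})$ from it.*

The learner shrinks the empirical group proportions toward $p^*$ and deploys the oracle for the result. When the proportions are already close to $p^*$, the shrinkage overshoots and reflects them through it. The Stein effect pays for the error that this reflection introduces. The proof is in Appendix A.5.

The second case needs no symmetry. For $m=2$ the matrix $Q_{p^*}$ is a scalar, so $\Lambda_1$ is the exact price of stabilizing any two-group equilibrium of any regular revealing instance.

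### 5.2 A Tight Example

Let group $k$ have label $y=k$ and features $x\sim N(e_k,I_K)$, and let $\mathcal H$ contain all measurable classifiers. The oracle is the linear rule $h_p(x)=\arg\max_k(x_k+\log p_k)$.

**Corollary 1.** *In this instance, no efficient learner has an ESS with two, three, or four groups once $n$ is large. One efficient learner has, for all large $n$, an ESS supported on each $S\subseteq[K]$ with $|S|=1$ or $|S|\ge5$.*

This stability is local, and no learner with error of order $1/n$ can avoid that.

**Proposition 1.** *Fix a regular instance, a $\lambda$-efficient learner, and an oracle equilibrium $p^*\in\Delta_S^\circ$ with $|S|\ge2$. There is a constant $C$ such that, for large $n$, no replicator trajectory in $\Delta_S^\circ$ enters $\{p:\mathrm{KL}(p^*\|p)\le C/n\}$ from outside.*

Both statements are proved in Appendix A.6.

## 6 Discussion

Competitive exclusion extends from oracles to all efficient learners for up to four groups, and no further. The threshold differs from that of Stein's phenomenon. With four groups, shrinkage can already improve accuracy, but the gain is too small to pay for stability.

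Our results concern the expected-fitness dynamics of [1], for a fixed instance and large $n$. Our construction for exactly five groups has a very small stability margin. The benchmark treats the group distributions as known, and we do not determine the threshold when they must also be learned. We also leave open the exact numerical values of $\Lambda_1,\Lambda_2,\Lambda_3$, and the boundary case $\lambda=\Lambda_d$ in these dimensions.

## A Deferred Proofs

### A.1 Preliminaries

All instances below are regular. We write $|x|_Q^2=x^\top Qx$, and $\Rightarrow$ for convergence in distribution. A matrix $M$, not necessarily symmetric, is *negative definite* if $v^\top Mv<0$ for all $v\ne0$. Let $\mathcal R$ be the set of states $p$ at which the entries of $F(p)$ are equal across the support of $p$.

**Lemma 1.** *The map $F$ is continuous, and $\frac d{dt}f(p)=F(p)\cdot\dot p$ along differentiable curves in $\Delta$. Each $\Delta_S^\circ$ contains at most one point of $\mathcal R$. If $\sup_p\varepsilon_n(p)\to0$, then $F^n\to F$ uniformly.*

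*Proof.* Continuity follows from (R1) and compactness of $\mathcal V$. The derivative formula then follows from

$$(q-p)\cdot F(p)\le f(q)-f(p)\le(q-p)\cdot F(q).$$

A point of $\mathcal R\cap\Delta_S^\circ$ is a critical point of $f$ on that face, so it is unique by (R2).

By compactness, for each $\eta>0$ there is $\kappa>0$ such that $a\in\mathcal V$ and $f(p)-p\cdot a<\kappa$ imply $|a-F(p)|\le\eta$. Markov's inequality gives $|F^n(p)-F(p)|\le\eta+\sqrt K\,\varepsilon_n(p)/\kappa$. ∎

### A.2 The Gaussian Problem

**Lemma 2 (Lower bound).** *For every $\gamma\in(0,1)$,*

$$\Lambda_d\ge1-\gamma+(1-\gamma)^2(2-\gamma)\big(\gamma(2-\gamma)\big)^{d/2}.$$

*Proof.* Let $\delta$ have bounded risk and $\operatorname{df}(\delta)\le0$. Draw $\theta\sim N(0,(\gamma^{-1}-1)I)$. The marginal density $\mu$ of $X$ is that of $N(0,I/\gamma)$, and the posterior mean is $(1-\gamma)X$. With $w(x)=\delta(x)-(1-\gamma)x$, the average risk is

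$$d(1-\gamma)+\int|w|^2\mu.$$

Let $\varphi$ be the standard normal density. The constraint on $\operatorname{df}$ says $\int x\cdot w\,\varphi\le-d(1-\gamma)$. By Cauchy–Schwarz,

$$d^2(1-\gamma)^2\le\int|w|^2\mu\cdot\int|x|^2\frac{\varphi^2}{\mu}=\int|w|^2\mu\cdot\frac{d}{\gamma^{d/2}(2-\gamma)^{d/2+1}}.$$

The maximum risk is at least the average risk, which gives the claim. ∎

For the constructions we need estimators that transfer to finite samples. Given a symmetric positive definite $Q$, call $\delta(x)=x+g(x)$ *$(Q,\lambda)$-reversing* if:

- $g$ is continuous and odd, and $g(x)\to0$ as $|x|\to\infty$;
- $\mathbb E_\theta|\delta(X)-\theta|_Q^2\le\lambda\operatorname{tr}Q$ for every $\theta$;
- $Q\,\mathbb E_0[\delta(X)X^\top]$ is negative definite.

This property is unchanged by rescaling $Q$. If $\delta$ commutes with all orthogonal maps, then $\mathbb E_0[\delta(X)X^\top]=(\operatorname{df}(\delta)/d)I$. For $Q=I$, the last condition then reduces to $\operatorname{df}(\delta)<0$.

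**Lemma 3 (Constructions).** *A $(Q,1)$-reversing estimator exists if $\operatorname{tr}Q>6\|Q\|$, or if $Q=I$ and $d\ge4$. For every $d$ we have $\Lambda_d\le1+\pi/2$, and an $(I,\lambda)$-reversing estimator exists for every $\lambda>\Lambda_d$.*

*Proof.* For smooth bounded $g$ with bounded derivatives, Gaussian integration by parts gives Stein's identity:

$$\mathbb E_\theta|X+g(X)-\theta|_Q^2-\operatorname{tr}Q=\mathbb E_\theta\big[|g|_Q^2+2\operatorname{div}(Qg)\big].\tag{1}$$

*High dimensions.* Put $s=|x|_Q^2$, $c=2\operatorname{tr}Q-4\|Q\|>0$, and $g=-cx/(b+s)$ with $b>0$. The integrand in (1) is

$$\frac{c^2s+4c|Qx|^2}{(b+s)^2}-\frac{2c\operatorname{tr}Q}{b+s}\le\frac{c\,(c+4\|Q\|-2\operatorname{tr}Q)}{b+s}=0.$$

In an eigenbasis of $Q$, the matrix $\mathbb E_0[\delta(X)X^\top]$ is diagonal, with entries $1-c\,\mathbb E_0[X_i^2/(b+s)]$. By Cauchy–Schwarz,

$$\mathbb E_0\frac{X_i^2}{b+s}\ge\frac1{\mathbb E_0[X_i^2(b+s)]}\ge\frac1{b+\operatorname{tr}Q+2\|Q\|}.$$

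The entries are therefore negative when $b<\operatorname{tr}Q-6\|Q\|$. If instead $Q=I$, they tend to $(4-d)/d$ as $b\to0$, which is negative for $d\ge5$.

*Dimension four.* Put $u=|x|^2$. For $0<b\le1$, let $g=g_1+g_2$, where

$$g_1=-\frac{4x}{b+u},\qquad g_2=-8b\,e^{-u/2}x.$$

Since $\mathbb E_0[1/u]=\mathbb E_0[ue^{-u/2}]=\frac12$,

$$\operatorname{df}(\delta)=4b\,\mathbb E_0\frac1{b+u}-4b\le-2b<0.$$

Direct computation gives $|g_1|^2+2\operatorname{div}g_1=-32b/(b+u)^2$, and

$$2g_1\cdot g_2+|g_2|^2+2\operatorname{div}g_2\le be^{-u/2}\big(64+64u-16(4-u)\big)=80b\,ue^{-u/2}.$$

Completing the square gives $\mathbb E_\theta[ue^{-u/2}]=(\frac12+\frac{|\theta|^2}{16})e^{-|\theta|^2/4}$. Hence (1) yields

$$\frac{R(\theta,\delta)-4}{b}\le(40+5|\theta|^2)e^{-|\theta|^2/4}-32\,\mathbb E_\theta\frac1{(b+u)^2}.\tag{2}$$

By Jensen's inequality, the last expectation is at least $(5+|\theta|^2)^{-2}$. So the right side of (2) is negative outside a ball $|\theta|\le r_0$, where $r_0$ does not depend on $b$.

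For $|\theta|\le r_0$, the same expectation is at least $c_0\int_{|x|\le1}(b+|x|^2)^{-2}dx$, where $c_0>0$ depends only on $r_0$. In $\mathbb R^4$ this integral diverges as $b\to0$. Thus a sufficiently small $b$ gives $R(\theta,\delta)<4$ for every $\theta$.

*Finiteness of $\Lambda_d$.* Consider $x-cx/|x|$ with $c>0$, using the convention $0/|0|=0$. Since $(X-\theta)\cdot(X/|X|-\theta/|\theta|)\ge0$, its risk is at most $d+c^2$. Its degrees of freedom are $d-c\,\mathbb E_0|X|\le d-c\sqrt{2d/\pi}$. Taking $c^2=\pi d/2$ gives $\Lambda_d\le1+\pi/2$. Any larger $c$ gives bounded risk and negative degrees of freedom.

*The case $\lambda>\Lambda_d$.* Take an estimator with $\operatorname{df}\le0$ and maximum risk below $\lambda d$. Form a convex combination that puts a small weight on the preceding estimator with negative degrees of freedom. Then average $O^\top\delta(Ox)$ over orthogonal $O$. By convexity, the result is an equivariant estimator $x+g$ with $\operatorname{df}<0$ and risk at most $\lambda'd$, where $1\le\lambda'<\lambda$. In particular, $\sup_\theta\mathbb E_\theta|g|^2<\infty$.

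Let $\chi(x)=(1-|x|/N)_+$ and $Z=X-\theta$. Since $\chi^2\le\chi$ and $\chi$ is $1/N$-Lipschitz,

$$R(\theta,x+\chi g)-d\le\mathbb E_\theta\big[\chi(X)(|g|^2+2g\cdot Z)\big]\le(\lambda'-1)d+\tfrac1N\mathbb E_\theta\big[|Z||g|^2+2|Z|^2|g|\big].$$

The last expectation is bounded uniformly in $\theta$. For its second term, use Cauchy–Schwarz. For its first, $|x-\theta|\varphi(x-\theta)$ is at most a constant times the density of $N(\theta,2I)$, which is a mixture of laws $N(\theta',I)$.

So for large $N$, the estimator $x+\chi g$ has maximum risk below $\lambda d$. By dominated convergence it also has $\operatorname{df}<0$. Finally, $\chi g$ is compactly supported and lies in $L^2(dx)$. Convolving with a narrow, compactly supported radial mollifier makes it continuous and keeps it equivariant. Both strict inequalities persist, because $\sqrt R$ and $\operatorname{df}$ are Lipschitz in the $L^2(dx)$ norm, uniformly in $\theta$. ∎

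**Proof of Theorem 1.** Letting $\gamma\to0$ in Lemma 2 gives $\Lambda_d\ge1$. Taking $\gamma=1/5$ gives $\Lambda_d\ge0.8+1.152\cdot0.6^d$. This equals $1.21472$ for $d=2$ and $1.048832$ for $d=3$. Taking $\gamma=1/10$ gives $\Lambda_1\ge0.9+1.539\sqrt{0.19}>1.57$. Lemma 3 gives the remaining claims. ∎

### A.3 From Learners to Estimators

For $p\in\Delta_S^\circ$, define

$$\operatorname{df}_n(p)=\operatorname{tr}\big(L_p^\top DF^n(p)L_p\big).$$

**Lemma 4.** *Consider a $\lambda$-efficient learner, and let $p_n\to p$ within $\Delta_S^\circ$, with $d=|S|-1\ge1$. Every subsequence has a further subsequence along which*

$$\operatorname{df}_n(p_n)\to\frac{\operatorname{tr}Q_p}{d}\operatorname{df}(\bar\delta)$$

*for some estimator $\bar\delta$ with $\sup_\theta R(\theta,\bar\delta)\le\lambda d$. Consequently $\lambda\ge1$. If $\lambda<\Lambda_d$, then $\liminf_n\operatorname{df}_n(p_n)>0$.*

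*Proof.* Write $L_n=L_{p_n}$ and $Q=Q_p$. For a sample $z_1,\dots,z_n$ from $P_{p_n}$, define

$$W_n=\Big(n^{-1/2}\sum_j\psi_{L_ne_i}(z_j)\Big)_{i\le d},\qquad Y_n=\sqrt n\,L_n^\top\big(a(\hat h)-F(p_n)\big).$$

The scores are uniformly bounded and centered, with identity covariance. So $W_n\Rightarrow N(0,I)$, with bounded fourth moments. Differentiating the likelihood gives $\operatorname{df}_n(p_n)=\mathbb E[W_n\cdot Y_n]$.

*Step 1: Compactness.* For $a\in\mathcal V$ and $q,q'\in\Delta$, the bound $q'\cdot a\le f(q')$ gives

$$f(q)-q\cdot a\ge f(q)-f(q')+(q'-q)\cdot a.\tag{3}$$

Put $w=L_n^\top(a-F(p_n))$, which is uniformly bounded. Apply (3) with $q=p_n$ and $q'=p_n+cL_nw$, for a small constant $c>0$. Taylor's theorem gives

$$f(p_n)-p_n\cdot a\ge c|w|^2-O(c^2)|w|^2\ge\tfrac c2|w|^2.$$

Thus $\mathbb E|Y_n|^2\le(2/c)\,n\varepsilon_n(p_n)=O(1)$. Pass to a subsequence with $(W_n,Y_n)\Rightarrow(W,Y)$. The products $W_n\cdot Y_n$ are bounded in $L^{4/3}$, so $\operatorname{df}_n(p_n)\to\mathbb E[W\cdot Y]$.

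*Step 2: The limiting risk.* Fix $\theta\in\mathbb R^d$ and put $q_n=p_n+L_n\theta/\sqrt n$. The likelihood ratio of the sample under $q_n$ against $p_n$ is

$$\prod_j\big(1+n^{-1/2}\psi_{L_n\theta}(z_j)\big)=\exp\big(\theta\cdot W_n-\tfrac12|\theta|^2+o_P(1)\big).$$

Let $T\subset\mathbb R^d$ be a finite set containing $\theta$. Apply (3) with $q=q_n$ and $q'=p_n+L_n\tau/\sqrt n$, for each $\tau\in T$. This gives

$$n\big(f(q_n)-q_n\cdot a(\hat h)\big)\ge\ell_T(Y_n)-o(1),$$

where the error term is deterministic and

$$\ell_T(y)=\max_{\tau\in T}\Big[\tfrac12|\theta|_Q^2-\tfrac12|\tau|_Q^2+(\tau-\theta)\cdot y\Big]\ge0.$$

Take expectations under $q_n$ and change measure to $p_n$. Efficiency and Fatou's lemma for weak convergence give

$$\mathbb E\big[e^{\theta\cdot W-|\theta|^2/2}\,\ell_T(Y)\big]\le\tfrac\lambda2\operatorname{tr}Q.$$

As $T$ increases to a countable dense set, $\ell_T(y)$ increases to $\frac12|Q^{-1}y-\theta|_Q^2$. Set $\delta(x)=Q^{-1}\mathbb E[Y\mid W=x]$. Monotone convergence and Jensen's inequality give

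$$\mathbb E_\theta|\delta(X)-\theta|_Q^2\le\lambda\operatorname{tr}Q\quad\text{for every }\theta.$$

Also, $\mathbb E_0[X^\top Q\delta(X)]=\mathbb E[W\cdot Y]$.

*Step 3: Removing $Q$.* Let $O$ be a uniformly random orthogonal matrix and put $M_O=(d/\operatorname{tr}Q)\,O^\top QO$. Then $M_O$ is positive definite and $\mathbb EM_O=I$. Define

$$\bar\delta(x)=\mathbb E_O\big[M_OO^\top\delta(Ox)\big].$$

For any random vector $\zeta$, expanding $\mathbb E|\zeta-\mathbb E[M_O\zeta]|_{M_O}^2\ge0$ shows that $|\mathbb E[M_O\zeta]|^2\le\mathbb E|\zeta|_{M_O}^2$. Applying this to $\zeta=O^\top\delta(Ox)-\theta$ gives

$$R(\theta,\bar\delta)\le\frac d{\operatorname{tr}Q}\,\mathbb E_O\,\mathbb E_{O\theta}|\delta(X)-O\theta|_Q^2\le\lambda d.$$

Rotation invariance gives $\operatorname{df}(\bar\delta)=(d/\operatorname{tr}Q)\,\mathbb E[W\cdot Y]$, which proves the first claim. Since the minimax risk is $d$, we get $\lambda\ge1$. If $\lambda<\Lambda_d$, Definition 3 forces every subsequential limit of $\operatorname{df}_n(p_n)$ to be positive. ∎

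### A.4 Competitive Exclusion

**Lemma 5 (Localization).** *Suppose $F^n\to F$ uniformly. For each $r>0$ and all large $n$, every replicator trajectory of $F^n$ eventually stays within distance $r$ of $\mathcal R$.*

*Proof.* The function $V(p)=F(p)^\top\Sigma_pF(p)$ is continuous and nonnegative, and vanishes exactly on $\mathcal R$. Along trajectories, $\frac d{dt}f=F^\top\Sigma_pF^n$, which tends to $V$ uniformly as $n\to\infty$.

Let $c>0$ be a lower bound on $V$ at distance at least $r/2$ from $\mathcal R$. Choose $0<\eta<cr/8$ so that the finitely many intervals $[v-\eta,v+\eta]$, $v\in f(\mathcal R)$, are disjoint. For large $n$, two bounds hold:

- $\frac d{dt}f\ge c/2$ at distance at least $r/2$ from $\mathcal R$;
- $\frac d{dt}f$ is bounded below by a positive constant whenever $f(p)$ is not interior to one of the intervals.

By the second bound, $f(p(t))$ can leave an interval only upward, and it eventually remains in a single interval. Since $|\dot p|\le1$, a later visit to distance at least $r$ from $\mathcal R$ would keep the trajectory at distance at least $r/2$ for time $r/2$. This would raise $f$ by at least $cr/4>2\eta$, a contradiction. ∎

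**Proof of Theorem 2.**

*Stability.* Suppose that for infinitely many $n$, the game $F^n$ has an ESS $p_n$ of forbidden support size. Pass to a subsequence with fixed support $S$ and $p_n\to p$. By Lemma 1, every group in $S$ has maximal fitness under $F(p)$. So $p$ is a Nash equilibrium of $F$, and (R3) forces $p\in\Delta_S^\circ$.

Lemma 4 now gives $\operatorname{df}_n(p_n)>0$ for large $n$. But the ESS inequality implies $v^\top DF^n(p_n)v\le0$ for all $v\in T_S$. Hence $\operatorname{df}_n(p_n)\le0$, a contradiction.

*Survival.* Choose disjoint closed balls around the points $p^*\in\mathcal R$. Take them small enough that, in each ball and for large $n$:

- groups present at $p^*$ have proportions bounded away from zero;
- every strict inequality $F_k(p^*)>F_j(p^*)$ holds for $F^n$ with a fixed margin.

By Lemma 5, for large $n$ every interior trajectory eventually remains in one ball $B$. Let its center $p^*$ have support $S$. We have $\frac d{dt}\log(p_k/p_j)=F_k^n-F_j^n$. If $p^*$ were not a Nash equilibrium, some ratio $p_k/p_j$ with $j\in S$ would diverge, which is impossible in $B$. So $p^*$ is a Nash equilibrium, and (R3) gives $p_k(t)\to0$ for $k\notin S$. The surviving set is therefore exactly $S$.

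Suppose $|S|$ is forbidden. The set $B\cap\Delta_S$ is a compact subset of $\Delta_S^\circ$. By Lemma 4 and compactness, $\operatorname{df}_n$ is positive throughout it for large $n$. Fix such an $n$.

Use the coordinates $y_k=\log(p_k/p_K)$, $k<K$, on the interior of $\Delta$. The dynamics become $\dot y_k=F_k^n-F_K^n$. Since $\partial p/\partial y_k=\Sigma_pe_k$ and $\Sigma_p\mathbf 1=0$, their divergence is

$$J(p)=\sum_{k<K}(e_k-e_K)^\top DF^n(p)\,\Sigma_pe_k=\operatorname{tr}\big(DF^n(p)\Sigma_p\big).$$

The function $J$ extends continuously to $\Delta$. It equals $\operatorname{df}_n$ on $\Delta_S^\circ$, because the instance is revealing. So there is $\beta>0$ such that every trajectory that remains in $B$ eventually has $J(p(t))\ge\beta$. For some integer $N$, its initial point then belongs to

$$E_N=\Big\{y(0):\ \|y(0)\|_\infty\le N,\ \ \int_0^tJ(p(s))\,ds\ge\beta t-N\ \text{ for all }t\ge0\Big\}.$$

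By Liouville's formula, the image of $E_N$ at time $t$ has volume at least $e^{\beta t-N}\operatorname{vol}(E_N)$. Since $|\dot y_k|\le1$, this volume is at most $(2N+2t)^{K-1}$. Letting $t\to\infty$ gives $\operatorname{vol}(E_N)=0$. A union over $N$ and over the finitely many balls completes the proof. ∎

### A.5 Stabilizing Coexistence

**Proof of Theorem 3.**

*Construction.* By Lemma 1, each support $S$ carries at most one eligible equilibrium $p^*$. For it, write $L=L_{p^*}$ and $Q=Q_{p^*}$, and let $L^{-1}$ denote the inverse of $L:\mathbb R^d\to T_S$. Take a $(Q,\lambda)$-reversing estimator $\delta=x+g$ from Lemma 3.

The learner computes the empirical group proportions $\hat p$. If $\hat p$ has the same support as an eligible $p^*$, and $\hat p_k\ge p_k^*/2$ for all $k$, it sets

$$\hat q=\hat p+n^{-1/2}L\,g(X_n),\qquad X_n=\sqrt n\,L^{-1}(\hat p-p^*).$$

Otherwise it sets $\hat q=\hat p$. It deploys $h_{\hat q}$. Since $g$ is bounded, $\hat q$ is a state with the same support as $\hat p$ once $n$ is large. For smaller $n$, use $\hat q=\hat p$.

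*Efficiency.* Since $q\cdot F(q)\ge q\cdot F(p)$,

$$f(p)-p\cdot F(q)\le(p-q)\cdot(F(p)-F(q))\le\|p-q\|_1.$$

Hence $\sup_p\varepsilon_n(p)=O(n^{-1/2})$.

Now let $p_n\to p$ within $\Delta_S^\circ$. As $q\to p$ in this face,

$$f(p_n)-p_n\cdot F(q)=f(p_n)-f(q)-(p_n-q)\cdot F(q)=\big(\tfrac12+o(1)\big)|q-p_n|^2_{\nabla^2f(p)}.$$

The left side is at most $1$, so it is $O(|q-p_n|^2)$ on all of $\Delta_S$. Moreover, $\sqrt n(\hat q-p_n)$ has bounded fourth moments. We may therefore compute the limit of $n\varepsilon_n(p_n)$ from the weak limit of this vector.

If $S$ carries an eligible equilibrium, put $\theta_n=\sqrt n\,L^{-1}(p_n-p^*)$. Passing to subsequences leaves two cases.

- Suppose $S$ carries no eligible equilibrium, or $|\theta_n|\to\infty$. Then $\sqrt n(\hat q-\hat p)\to0$ in probability, because $g$ vanishes at infinity and $\hat p$ has support $S$ with probability tending to one. So $\sqrt n(\hat q-p_n)\Rightarrow N(0,\Sigma_p)$ and $n\varepsilon_n(p_n)\to\frac12\operatorname{tr}Q_p$. The same calculation shows that the uncorrected learner $h_{\hat p}$ is efficient.
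- Suppose $\theta_n\to\theta$. Then $p=p^*$, $X_n\Rightarrow X\sim N(\theta,I)$, and the correction is applied with probability tending to one. Hence $n\varepsilon_n(p_n)\to\frac12\mathbb E_\theta|\delta(X)-\theta|_Q^2\le\frac\lambda2\operatorname{tr}Q$.

The learner is thus $\lambda$-efficient.

*Existence of an equilibrium.* Fix an eligible $p^*$ with support $S$, and define

$$G_n(\theta)=\sqrt n\,L^\top F^n(p^*+L\theta/\sqrt n),\qquad G(\theta)=Q\,\mathbb E_\theta\delta(X).$$

We claim that $G_n\to G$ in $C^1$ on compact sets. Let $\theta_n\to\theta$ and sample at $p_n=p^*+L\theta_n/\sqrt n$. Since $L^\top F(p^*)=0$, we have $L^\top F(p^*+Lx)=Qx+o(|x|)$. Therefore $Y_n=\sqrt n\,L^\top F(\hat q)$ has bounded fourth moments, and $(X_n,Y_n)\Rightarrow(X,Q\delta(X))$.

The multinomial score for the parameter $\theta$ is

$$W_n=L^\top\operatorname{diag}(1/p_n)\,L\,(X_n-\theta_n),$$

with the diagonal restricted to $S$. The matrix multiplying $X_n-\theta_n$ tends to $I$. By uniform integrability,

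$$G_n(\theta_n)=\mathbb EY_n\to G(\theta),$$

$$DG_n(\theta_n)=\mathbb E[Y_nW_n^\top]\to Q\,\mathbb E_\theta[\delta(X)(X-\theta)^\top]=DG(\theta).$$

This proves the claim.

Since $\delta$ is reversing, $G(0)=0$ and $DG$ is negative definite on a small closed ball around $0$. Thus $\theta\cdot G(\theta)<0$ on its boundary. For large $n$, the field $G_n$ also points inward on the boundary and has negative definite Jacobian throughout the ball. By Brouwer's theorem it has a zero $\theta_n^*$ there.

Let $p_n^*=p^*+L\theta_n^*/\sqrt n$. At this state, all groups in $S$ have equal fitness, and $DF^n$ is negative definite on $T_S$. By (R3) and Lemma 1, absent groups have strictly lower fitness for large $n$.

*Stability.* For $p$ near $p_n^*$, put $\sigma=\sum_{k\notin S}p_k$ and write $p-p_n^*=v+\sum_{k\notin S}p_k(e_k-p_n^*)$, with $v\in T_S$. For fixed large $n$ there are $\alpha,\beta>0$ such that

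$$(p-p_n^*)\cdot F^n(p)\le-\alpha\sigma-\beta|v|^2+O(\sigma|v|+\sigma^2+|v|^3).$$

This is negative for all $p\ne p_n^*$ sufficiently close to $p_n^*$. So $p_n^*$ is an ESS. ∎

### A.6 The Example and the Basin of Attraction

**Proof of Corollary 1.** Labels identify groups, so the instance is revealing and the $P_k$ are linearly independent. Let $\varphi_k$ be the density of $N(e_k,I)$.

For (R1), note that $p_k\varphi_k(x)$ has a unique maximizing index for almost every $x$. Any sequence of classifiers whose accuracy tends to $f(p)$ therefore converges to $h_p$ in measure under each $\varphi_k$. Its accuracy vectors thus converge to $F(p)$.

For (R3), the oracle never predicts the label of an absent group. Absent groups have fitness zero, while present groups have positive fitness.

For (R2), let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function. On $\Delta_S^\circ$,

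$$F_k(p)=\int\varphi(z)\prod_{j\in S\setminus\{k\}}\Phi\big(z+1+\log(p_k/p_j)\big)\,dz\qquad(k\in S).$$

These smooth functions form the gradient of the homogeneous extension $f(p)=\int\max_kp_k\varphi_k$ to the positive orthant of $\mathbb R^S$. Its Hessian $H$ is symmetric, has negative off-diagonal entries, and satisfies $Hp=0$. Hence

$$v^\top Hv=\sum_{j<k}(-H_{jk})\,p_jp_k\Big(\frac{v_j}{p_j}-\frac{v_k}{p_k}\Big)^2>0\qquad\text{for }0\ne v\in T_S.$$

The instance is therefore regular, and the first claim follows from Theorems 1 and 2.

By symmetry, the uniform state on each $S$ is an oracle equilibrium. There the Hessian and the Fisher information are both permutation-invariant forms on $T_S$. Both are thus multiples of the Euclidean form, and $Q$ is a multiple of the identity. Theorem 3 with $\lambda=1$ gives an ESS on every $S$ with $|S|\ge5$.

At a vertex $e_k$, the same learner always predicts $k$. The vertex is then a strict Nash equilibrium, and hence an ESS. ∎

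**Proof of Proposition 1.** Since $p^*\cdot F^n(p)\le f(p^*)$, trajectories satisfy

$$\frac d{dt}\mathrm{KL}(p^*\|p)=(p-p^*)\cdot F^n(p)\ge f(p)-f(p^*)-\varepsilon_n(p).$$

The state $p^*$ is a critical point of $f$ on its face. So on a small compact neighborhood of $p^*$ in $\Delta_S^\circ$, (R2) gives $f(p)-f(p^*)\ge c\,\mathrm{KL}(p^*\|p)$ for some $c>0$. Efficiency and compactness give $\varepsilon_n\le C'/n$ on the same neighborhood.

Take $C>C'/c$. For large $n$, the level set $\mathrm{KL}(p^*\|p)=C/n$ lies in this neighborhood, and the derivative is positive on it. No trajectory can reach it from outside. ∎
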